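# NEARLY MINIMAX ADAPTIVE EMPIRICAL BAYES ESTIMATION OF A LOCATION PARAMETER UNDER GAMMA, LAPLACE AND RELATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prior risk, or regret, of empirical Bayes estimators of a location parameter. The known error density belongs to a class with a smoothness index $\alpha\ge1$; the class contains the gamma density of shape $\alpha$ and the double-exponential density ($\alpha=2$). Over the priors whose marginal density has a bounded moment of order $\lambda>0$ and smoothness $s\ge\alpha$, with jumps allowed, the minimax prior risk is shown to be $n^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\frac{\lambda}{\lambda+1}-\frac{(\lambda-2\alpha)_+}{(\lambda+1)(s+\alpha+1)}.$$
This exponent is attained by one estimator that uses neither $s$ nor $\lambda$. It exceeds $1/2$ whenever $\lambda>1$, whereas the exponent of Pensky (2002) is always below $1/2$. For every error density admitted in that paper, a second, nonadaptive estimator strictly improves her exponent under weaker assumptions.

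*Key words and phrases:* Empirical Bayes estimation, prior risk, minimax rate, adaptation, piecewise polynomials.

## 1. Introduction

An empirical Bayes (EB) estimator of a location parameter involves division by an estimate of the marginal density. Its overall risk therefore depends on the regions where that density is small. This paper determines how much those regions cost when the error density has finite smoothness.

Let $X_i=\Theta_i+Z_i$, $i=1,\dots,n+1$, where all the $\Theta_i$ and $Z_i$ are independent. The errors $Z_i$ have a known density $q$, and the parameters $\Theta_i$ have an unknown distribution $G$. Put
$$p(y)=\int q(y-\theta)\,dG(\theta),\qquad \Phi(y)=\int (y-\theta)q(y-\theta)\,dG(\theta).$$
Under squared loss, the Bayes estimator of $\Theta_{n+1}$ given $X_{n+1}=y$ is
$$\beta(y)=y-r(y),\qquad r=\Phi/p. \tag{1.1}$$
An EB estimator $\hat\beta_n$ is an estimator of $\beta$ built from $X_1,\dots,X_n$. We measure it by its excess prior risk
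$$R_n(\hat\beta_n,G)=E\int(\hat\beta_n(y)-\beta(y))^2p(y)\,dy. \tag{1.2}$$

Pensky (2002) considered errors whose characteristic function has a bounded logarithmic derivative. She assumed that $p$ is piecewise $\tau$ times differentiable, that $\Phi$ is piecewise smooth too, and that $E|\Theta|^{2K}$ and $E|X|^\lambda$ are finite for some $K,\lambda>1$. For her wavelet estimator, Theorem 2 of that paper gives at best
$$R_n=O\Big((n^{-1}\ln n)^{\frac{\tau}{2\tau+1}\cdot\frac{K-1}{K}\cdot\frac{\lambda-1}{\lambda}}\Big); \tag{1.3}$$
see also her Corollary 1 and formula (6.34). The exponent is less than $1/2$, the estimator is tuned with $\tau$, $K$ and $\lambda$, and no lower bound is given.

EB estimation in the gamma location family goes back to Fox (1978). Rates for the related truncation families were obtained by Huang and Liang (1997) and Ma and Balakrishnan (2000). Benhaddou and Pensky (2013) developed a minimax theory for the risk at a fixed point $y$. Vashistha et al. (2026) bounded the loss in (1.2), restricted to a compact set on which $p$ is positive, by the error of a deconvolution estimator. Sharp results for the whole integral are available in the normal and Poisson models (Polyanskiy and Wu (2021), Shen and Wu (2022), Chen and Wu (2026)). We know of no published result that determines its minimax exponent for gamma or double-exponential errors under moment conditions.

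Our main result, Theorem 3, determines this exponent under conditions C1 and C3–C5 below. Both examples of Pensky (2002) satisfy these conditions. The exponent has a phase transition at $\lambda=2\alpha$, and it is attained adaptively. Theorem 2 gives an upper bound for a wider class of errors. Theorem 1 improves (1.3) for every error density considered by Pensky.

Several of our tools are borrowed. The representation of $\Phi$ as a linear transform of $p$ underlies Pensky's construction and is treated in general by Raphan and Simoncelli (2011) and Torres (2026). Bounding regret through the Hellinger distance is the strategy of Jiang and Zhang (2009) and Chen and Wu (2026) in the normal model. Our main density estimator is a variant of those of Kolaczyk and Nowak (2004) and Willett and Nowak (2007). The exponent $\gamma$ comes from two further ingredients: a count showing that a mixture cannot be rough in many places where it is small (Lemma 6), and a matching lower bound.

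## 2. Construction of the empirical Bayes estimators

Write $\tilde f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and $d_H^2(f,p)=\int(\sqrt f-\sqrt p)^2$. Let $\delta_k(f,I)$ be the error of best uniform approximation of $f$ on an interval $I$ by polynomials of degree less than $k$. A *dyadic interval* is an interval $[jh,(j+1)h]$ with $j\in\mathbb Z$ and $h\in\{1,1/2,1/4,\dots\}$. Put $U_l=[l,l+1]$.

The first of the following conditions is assumed throughout. The others are used only where stated.

**C1.** The density $q$ is bounded and $E|Z|<\infty$.

**C2.** $|\tilde q'(\omega)|\le C_q|\tilde q(\omega)|$ for all $\omega$.

**C3.** There are a finite signed measure $\kappa$, a function $V\ge0$ and a number $c_0>0$ such that $Ee^{c_0V(Z)}<\infty$ and, almost everywhere,
$$(\kappa*q)(x)=xq(x),\qquad (|\kappa|*q)(x)\le V(x)q(x). \tag{2.1}$$

**C4.** There are $\alpha\ge1$, $A\ge1$ and an integer $k$ such that, for all $x\in\mathbb R$, $0\le t\le1$ and $0<h\le1$,
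$$q(x-t)\le Aq(x), \tag{2.2}$$
$$\sum_{1\le j\le1/h}j^{\alpha-1}\,\delta_k\big(q,[x-(j+1)h,\,x-jh]\big)\le Aq(x). \tag{2.3}$$

**C5.** With $\kappa$ and $\alpha$ as above, $\tilde\kappa(\omega)\to0$ and $\liminf|\omega|^\alpha|\tilde q(\omega)|>0$ as $|\omega|\to\infty$.

Conditions C4 and C5 say that $q$ has smoothness exactly $\alpha$. All the conditions are checked for the standard examples in Section 4.

Under C2, $\tilde q$ has no zeros by Gronwall's inequality. The Fourier multiplier $T$ with symbol $i\tilde q'/\tilde q$ is then bounded on $L^2$, and $\Phi=Tp$. Condition C3 implies C2, with $Tf=\kappa*f$. It also implies $|Z|\le V(Z)$ almost surely.

Like Singh (1979), we truncate ratios. Let $S_L(u,v)$ be the smallest minimizer of $vb^2-2ub$ over $|b|\le L$. For $v>0$ this is $u/v$ truncated at $\pm L$.

**The main estimator.** A *candidate* is specified by a finite family of nonoverlapping dyadic intervals $I\subset[-n,n]$ of length at least $n^{-2}$, and by a polynomial on each of them. The polynomial on $I$ has the form $\sum_{j<k_I}a_{I,j}u^j$, where $u\in[0,1)$ is the relative position in $I$, $k_I\ge1$ is arbitrary, and $a_{I,j}\in n^{-2}\mathbb Z\cap[-n,n]$.

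On $I$, the candidate $f$ equals the maximum of this polynomial and $n^{-2}$. It equals $n^{-2}$ on the rest of $[-n,n]$ and vanishes outside. Put
$$\ell(f)=\sum_{i\le n:\,|X_i|\le n}\ln f(X_i)-n\int_{-n}^nf,\qquad \Lambda(f)=12\ln n\sum_Ik_I .$$
Let $\hat p$ maximize $\ell(f)-2\Lambda(f)$. The maximum exists because $\ell(f)$ grows at most logarithmically in $\sum k_I$. Under C3, define
$$\hat\beta_n(y)=y-S_L\big((\kappa*\hat p)(y),\,\hat p(y)\big),\qquad L=2c_0^{-1}\ln n. \tag{2.4}$$
This estimator uses no information about $G$.

**An estimator under C2 alone.** We use the orthonormal multiwavelet basis of order $k$ of Alpert (1993). It consists of $k$ Legendre polynomials on each $U_l$ and of $k$ wavelets on each dyadic interval. The wavelets are orthogonal to polynomials of degree less than $k$. A basis function $\psi$ attached to $I$ is supported on $I$ and bounded by $C_k|I|^{-1/2}$.

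Let $\hat b_\psi=n^{-1}\sum_{i\le n}\psi(X_i)$, let $\hat\pi_I$ be the fraction of the sample in $I$, and let $\eta=n^{-1}\ln n$. We use data-driven thresholds in the manner of Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret et al. (2011):
$$\check p=\sum\hat b_\psi\mathbf 1(|\hat b_\psi|>t_I)\,\psi,\qquad t_I=C_*\{\eta(\hat\pi_I+\eta)/|I|\}^{1/2}.$$
The sum is over the $\psi$ with $I\subset[-n,n]$ and $|I|\ge1/n$, and $C_*$ is a sufficiently large constant depending only on $k$. For $L,N\ge1$, define
$$\check\beta_n(y)=S_L\big(y\check p(y)-T\check p(y),\,\check p(y)\big)\,\mathbf 1(|y|\le N). \tag{2.5}$$

## 3. The risks of the EB estimators

All proofs are in the Appendix. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and the bounds are asserted for all sufficiently large $n$.

For an integer $\tau\ge1$, call $p$ *piecewise $\tau$-smooth* if it has a bounded $\tau$-th derivative outside a finite set. Our main results use a wider notion. Let $s,\lambda,M>0$, and fix an integer $k>s$. When C4 is assumed, take $k$ large enough for (2.3), which remains true when $k$ increases.

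Let $\mathcal G(s,\lambda,M)$ be the set of priors for which $E|X|^\lambda\le M$ and
$$\#\{\text{dyadic }I\subset U_l:\ |I|=h,\ \delta_k(p,I)>t\}\le Mt^{-1/s}\quad\text{for all }l,\ h\text{ and }t>0. \tag{3.1}$$
If $\delta_k(p,I)\le C|I|^s$ for all dyadic $I$, the count is either zero or at most $1/h\le(C/t)^{1/s}$. Since $\delta_k(p,I)\le\|q\|_\infty$, a bounded number of exceptional intervals of each length in each $U_l$ only changes $M$. Hence piecewise $\tau$-smooth densities satisfy (3.1) with $s=\tau$. In statements about $\mathcal G(s,\lambda,M)$, the constants are uniform over the class.

**LEMMA 1.** *Let $p$ be piecewise $\tau$-smooth, let $k\ge\tau$, and let $E|X|^\lambda<\infty$ with $\lambda>1$. Put $\varepsilon_n=\eta^{\tau/(2\tau+1)}$. Put $a=1$ if $\lambda>2$ and $a=4/3$ otherwise. With probability at least $1-Cn^{-2}$,*
$$\|\check p-p\|_2\le C\varepsilon_n,\qquad \int_{-N}^N|\check p-p|\le C\varepsilon_nN^{a-1}\quad(1\le N\le\sqrt n).$$

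For $s\ge\alpha$, define
$$\gamma=\min\left\{\frac{\lambda}{\lambda+1},\ \frac{\lambda(s+\alpha)+2\alpha}{(\lambda+1)(s+\alpha+1)}\right\}=\frac{\lambda}{\lambda+1}-\frac{(\lambda-2\alpha)_+}{(\lambda+1)(s+\alpha+1)}. \tag{3.2}$$
Let $\iota=1$ if $\lambda=2\alpha$ and $\iota=0$ otherwise.

**LEMMA 2.** *Let $G\in\mathcal G(s,\lambda,M)$. Then*
$$Ed_H^2(\hat p,p)\le Cd_n,\qquad d_n=n^{-\frac{s}{s+1}\cdot\frac{\lambda}{\lambda+1}}\ln n. \tag{3.3}$$
*If C4 holds and $s\ge\alpha$, then*
$$Ed_H^2(\hat p,p)\le Cn^{-\gamma}(\ln n)^{1+\iota}. \tag{3.4}$$

**LEMMA 3.** *Assume (2.1). Put $w=(|\kappa|*p)/p$ and $\|\kappa\|=|\kappa|(\mathbb R)$. For every integrable $f\ge0$ and every $L>0$,*
$$\int\big(S_L(\kappa*f,f)-r\big)^2p\le12L(L+\|\kappa\|)\,d_H^2(f,p)+4\int_{\{w>L\}}w^2p .$$

We begin with the setting of (1.3). There we may suppose that $\lambda\le2K$, since $E|X|^\lambda<\infty$ implies $E|\Theta|^\lambda<\infty$.

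**THEOREM 1.** *Assume C2, the conditions of Lemma 1, and $E|\Theta|^{2K}<\infty$, where $K>1$ and $\lambda\le2K$. In (2.5), take $N=\varepsilon_n^{-1/(\lambda+a-\lambda/(2K))}$ and $L=N^{\lambda/(2K)}$. Then*
$$R_n(\check\beta_n,G)=O\Big((n^{-1}\ln n)^{\frac{\tau}{2\tau+1}\cdot\frac{K-1}{K}\cdot\frac{\lambda}{\lambda+a-\lambda/(2K)}}\Big). \tag{3.5}$$

Since $(\lambda-1)(\lambda+a)\le\lambda^2$, this exponent is always strictly larger than that of (1.3). When $\lambda=2K$, the factor $(\lambda-1)/\lambda$ is removed altogether. No smoothness is required of $\Phi$.

**THEOREM 2.** *Under C3, for all $s,\lambda,M>0$, the estimator (2.4) satisfies*
$$\sup_{G\in\mathcal G(s,\lambda,M)}R_n(\hat\beta_n,G)\le Cn^{-\frac{s}{s+1}\cdot\frac{\lambda}{\lambda+1}}(\ln n)^3 .$$
*If the exponential moment in C3 is replaced by $EV(Z)^{2K}<\infty$ with $K>1$, and $L=d_n^{-1/(2K)}$ is used in (2.4), then the supremum is at most $Cd_n^{(K-1)/K}$.*

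**THEOREM 3.** *Assume C3 and C4. Let $s\ge\alpha$ and $\lambda,M>0$, and let $\gamma$ be given by (3.2). The estimator (2.4) satisfies*
$$\sup_{G\in\mathcal G(s,\lambda,M)}R_n(\hat\beta_n,G)\le Cn^{-\gamma}(\ln n)^{3+\iota}. \tag{3.6}$$
*If C5 also holds and $M\ge M_0(q,s,k,\lambda)$, then*
$$\inf_{\beta_n^*}\ \sup_{G\in\mathcal G(s,\lambda,M)}R_n(\beta_n^*,G)\ge cn^{-\gamma}, \tag{3.7}$$
*where the infimum is over all EB estimators.*

**COROLLARY 1.** *Assume C3–C5. Let $\lambda>0$, let $M$ be sufficiently large, and put $\mu=\min(\lambda,2\alpha)$. Over all priors with $E|X|^\lambda\le M$, discrete ones included, (3.6) and (3.7) hold with $\gamma=\mu/(\mu+1)$.*

*Remark.* Under C3 the error has all moments, so a bound on $E|X|^\lambda$ amounts to a bound on $E|\Theta|^\lambda$. The priors used for (3.7) have densities. For integer $s$, the corresponding $p$ and $\Phi=\kappa*p$ have uniformly bounded $s$-th derivatives. Thus the lower bound does not result from the generality of (3.1).

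## 4. Examples

*Example 1. The gamma distribution.* Let $q(x)=\sigma^\alpha x^{\alpha-1}e^{-\sigma x}\mathbf 1(x\ge0)/\Gamma(\alpha)$ with $\alpha\ge1$, so that $\tilde q(\omega)=(1+i\omega/\sigma)^{-\alpha}$. Conditions C1, C3 and C5 hold with $\kappa(dz)=\alpha e^{-\sigma z}\mathbf 1(z>0)\,dz$ and $V(x)=|x|$. Also, $q(x-t)\le e^\sigma q(x)$ for $0\le t\le1$.

To check (2.3), take $k>\alpha$ and let $\delta^{(j)}$ be the approximation error in the $j$-th term. For $x\le0$ the sum vanishes. For $x>3$ we have $|q^{(k)}|\le Cq(x)$ on $[x-2,x]$, so the sum is at most $Ch^{k-\alpha}q(x)$.

For $0<x\le3$, only the terms with $m=\lfloor x/h\rfloor-j\ge0$ contribute, and
$$\delta^{(j)}\le Ch^{\alpha-1}(1+m)^{\alpha-1-k}.$$
For $m\le1$ this follows from $q(y)\le Cy^{\alpha-1}$. For $m\ge2$ it follows from Taylor's formula and the bound $|q^{(k)}(y)|\le Cy^{\alpha-1-k}$ on $(0,3]$. Since $j\le x/h$, the sum is at most $Cx^{\alpha-1}\le Cq(x)$.

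So Theorem 3 applies. For exponential errors and arbitrary priors with a bounded moment of order $\lambda\ge2$, the minimax exponent is $2/3$.

*Example 2. The double-exponential distribution.* Let $q(x)=e^{-|x|}/2$, so that $\tilde q(\omega)=(1+\omega^2)^{-1}$. Conditions C1, C3 and C5 hold with $\alpha=2$, $\kappa(dz)=\operatorname{sign}(z)e^{-|z|}dz$ and $V(x)=1+|x|$. Inequality (2.2) is clear.

In (2.3) take $k=2$. At most two of the intervals contain the origin, and for them the approximation error is at most $Chq(x)$. For the others it is at most $Ch^2q(x)$. Hence C4 holds.

For instance, let the prior have a bounded, piecewise continuous density and four moments, so that $\tau=s=K=2$ and $\lambda=4$. The exponent in (1.3) is $3/20$. The minimax exponent is $4/5$.

In both examples, suppose that $G$ has a density $g$ with bounded derivatives of all orders outside a finite set $\{x_l\}$. Off this set, $p^{(k)}$ equals $q*g^{(k)}$ plus a linear combination of the functions $q^{(j)}(\cdot-x_l)$, $j<k$. An interval of length $h$ at distance at least $mh$ from the set therefore has $\delta_k(p,I)\le C(h^k+m^{-k})$. Thus (3.1) holds for every $s$. If $g$ also has all moments, then $R_n(\hat\beta_n,G)=O(n^{-1+\epsilon})$ for every $\epsilon>0$, whereas (1.3) cannot give more than $O(n^{-1/2+\epsilon})$.

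*Example 3. Infinitely divisible errors.* Let $Z$ have a bounded density and be the sum of the points $z_j$ of a Poisson process with intensity $\nu$, where $\int(e^{c_0|z|}-1)\,\nu(dz)<\infty$. For bounded $f$ and $\nu$-integrable $\varphi$, Mecke's formula states that
$$E\sum_j\varphi(z_j)f(Z)=\int\varphi(z)\,Ef(Z+z)\,\nu(dz).$$
The choices $\varphi(z)=z$ and $\varphi(z)=|z|$ give (2.1), with $\kappa(dz)=z\,\nu(dz)$ and $V(Z)=E(\sum|z_j|\mid Z)$. By Jensen's inequality,
$$Ee^{c_0V(Z)}\le\exp\int(e^{c_0|z|}-1)\,\nu(dz)<\infty.$$
So C3 holds and Theorem 2 applies.

## 5. Discussion

The form of (3.2) has an informal explanation. Where $p$ is of size $\rho$, smoothness allows about $(n/\rho)^{1/(2s+1)}$ estimable features per unit length. Positivity of the prior allows only $(n\rho)^{1/(2\alpha+1)}$. The moment condition lets such a region have length $\rho^{-1/(\lambda+1)}$.

For $\lambda<2\alpha$ the worst level is $\rho=1/n$, and extra smoothness does not help. For $\lambda>2\alpha$ the worst level is the one at which the two counts agree. In particular, if $s>\alpha$, then $\gamma$ stays below the pointwise exponent $2s/(2s+1)$ even in the limit $\lambda\to\infty$.

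Some condition beyond C2 is needed for a uniform rate faster than $n^{-1/2}$. To see this, let $q$ be proportional to $e^{-x}\mathbf 1(0\le x\le1)$. Then $\tilde q$ is proportional to $(1-e^{-1-i\omega})/(1+i\omega)$, so C2 holds. Let $\chi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$, and put $\Delta(\theta)=(e^{-\theta}\chi(\theta)\sin2\pi\theta)'$. Direct integration shows that $q*\Delta$ is supported in $[-3,-1]\cup[2,4]$. On $[0,1]$, the function $(xq)*\Delta$ is a nonzero multiple of $(e^{-y}\cos2\pi y)'$.

Take smooth compactly supported densities $u$ and $v$, with $u>0$ exactly on $1<|\theta|<5$ and $v>0$ on $[-3,3]$. For small $c$, consider the priors
$$g_\pm=(1-n^{-1/2})u+n^{-1/2}(v\pm c\Delta).$$
Since $q*u$ is bounded below on the support of $q*\Delta$, the two marginals are at $\chi^2$ distance $O(1/n)$. On $[0,1]$ both marginals equal $n^{-1/2}q*v$, and the two Bayes rules differ by a fixed nonzero function. By Le Cam's two-point bound, every estimator has $R_n\ge cn^{-1/2}$ at one of these priors.

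We have not removed the logarithmic gap in Theorem 3, and we do not claim that the exponents in Theorems 1 and 2 are optimal. The risk at a fixed point is not considered here.

## 6. Appendix

We first prove three auxiliary lemmas.

**LEMMA 4.** *For $v>0$ and real $u,u',v'$,*
$$v\,|S_L(u',v')-S_L(u,v)|\le|u'-u|+L|v'-v|.$$

PROOF. Let $b=S_L(u,v)$ and $b'=S_L(u',v')$. The first-order conditions are $(vb-u)(b'-b)\ge0$ and $(v'b'-u')(b-b')\ge0$. Their sum gives $v(b'-b)^2\le(b'-b)\{u'-u+(v-v')b'\}$. ∎

For a dyadic interval $I$, write $\delta_I=\delta_k(p,I)$ and
$$e(I)=\int_I\frac{\delta_I^2}{p+\delta_I}\le|I|\,\delta_I,$$
with $0/0=0$. Call $I$ *bad* if $e(I)>1/n$. Let $B_l$ be the number of bad intervals, of all lengths, contained in $U_l$.

**LEMMA 5.** *If $E|X|^\lambda\le M$, then for every integer $1\le N\le n$,*
$$Ed_H^2(\hat p,p)\le C\ln n\,\Big\{N^{-\lambda}+\frac1n\Big(N+\sum_{-N\le l<N}B_l\Big)\Big\}.$$

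PROOF. The first step is the resolvability argument of Barron and Cover (1991) and Kolaczyk and Nowak (2004). There are at most $4n^3$ admissible intervals, and each coefficient takes at most $n^5$ values. Hence
$$\sum_fe^{-\Lambda(f)}\le\Big(1+\sum_{j\ge1}n^{-7j}\Big)^{4n^3}\le e .$$
Put $D(f)=\int_{-n}^n(\sqrt f-\sqrt p)^2$. With all integrals taken over $[-n,n]$,
$$Ee^{(\ell(f)-\ell(p))/2}=\Big(1-\int p+\int\sqrt{fp}\Big)^ne^{-\frac n2\int(f-p)}\le e^{-nD(f)/2}.$$
Summation over the candidates gives
$$E\exp\{\tfrac12(\ell(\hat p)-\ell(p))-\Lambda(\hat p)+\tfrac n2D(\hat p)\}\le e.$$
By the definition of $\hat p$ and Jensen's inequality, every fixed candidate $f$ satisfies
$$ED(\hat p)\le\int_{-n}^n\Big(p\ln\frac pf-p+f\Big)+\frac{2\Lambda(f)+2}{n}. \tag{6.1}$$

We choose $f$ by adaptive partitioning, as in Birman and Solomyak (1967). Start from the unit intervals in $[-N,N]$ and keep bisecting bad intervals. A bad interval has length greater than $1/(n\|q\|_\infty)$, so the process stops at lengths at least $n^{-2}$. The final partition has at most $2N+\sum_{-N\le l<N}B_l$ intervals, and none of them is bad.

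On each final interval, take the best approximating polynomial, add $\delta_I$, and round its coefficients upwards to the grid. The coefficients are bounded in terms of $k$ and $\|q\|_\infty$, so this defines a candidate $f$. On that interval, $p\le f\le p+2\delta_I+kn^{-2}$. The function $x\mapsto x^2/(p+x)$ has derivative between $0$ and $1$, and so
$$p\ln\frac pf-p+f\le\frac{(f-p)^2}{f}\le\frac{4\delta_I^2}{p+\delta_I}+kn^{-2}.$$
Thus each final interval contributes at most $C/n$ to the integral in (6.1), and it contributes $12k\ln n$ to $\Lambda(f)$.

On the rest of $[-n,n]$ we have $f=n^{-2}$, and the integral there is at most $C\ln n\,P(|X|>N)+2/n$. Finally, $d_H^2(\hat p,p)=D(\hat p)+P(|X|>n)$. Markov's inequality completes the proof. ∎

**LEMMA 6.** *Assume C4, and let $G$ be any prior. Then $p$ satisfies (2.2). Moreover, for all $l$, $h$ and $\rho,t>0$,*
$$\#\{\text{dyadic }I\subset U_l:\ |I|=h,\ \sup_Ip\le\rho,\ \delta_I>t\}\le1+C(\rho/t)^{1/\alpha},$$
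*where $C$ depends only on $A$, $\alpha$ and $k$.*

PROOF. The first claim follows by integrating (2.2) against $G$.

Let $\Pi_I$ denote polynomial interpolation at $k$ equally spaced points of $I$. This operator is linear, and
$$\delta_k(f,I)\le\sup_I|f-\Pi_If|\le C_k\delta_k(f,I).$$
Choose one point in each interval of (2.3). At these points, write $p-\Pi_Ip$ as the $G$-integral of the same expression for $q(\cdot-\theta)$, and apply (2.3) at $x-\theta$. Taking suprema over the chosen points shows that $p$ satisfies (2.3) with constant $C_kA$.

Now let $I_1,\dots,I_J$ be the intervals being counted, from left to right, and let $x$ be the right endpoint of $I_J$. Then $p(x)\le\rho$. For $1\le m<J$, we have $I_{J-m}=[x-(j+1)h,x-jh]$ with $m\le j\le1/h$. Hence
$$t\,\frac{(J-1)^\alpha}{\alpha}\le t\sum_{m=1}^{J-1}m^{\alpha-1}\le C_kA\rho .\qquad∎$$

PROOF OF LEMMA 1. Let $b_\psi=\int\psi p$, $\pi_I=\int_Ip$ and $h=|I|$. Apply Bernstein's inequality to the $O(n^2)$ empirical coefficients and frequencies. With probability at least $1-Cn^{-2}$, all of them satisfy
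$$|\hat b_\psi-b_\psi|\le C\{\eta(\pi_I+\eta)/h\}^{1/2},\qquad|\hat\pi_I-\pi_I|\le\pi_I/2+C\eta .$$
We work on this event. For large $C_*$ it gives $|\hat b_\psi-b_\psi|\le t_I/2$. The squared error of a thresholded coefficient is therefore at most
$$C\min(b_\psi^2,t_I^2)\le C\min(b_\psi^2,\eta\pi_I/h).$$
For $\pi_I\le\eta$, the last step uses $b_\psi^2\le C\pi_I^2/h$.

Put $\pi_l=\int_{U_l}p$. The Legendre coefficients on $U_l$ contribute at most $C\eta\pi_l$. A wavelet whose interval contains no exceptional point has $b_\psi^2\le Ch^{2\tau+1}$. Such wavelets in $U_l$ contribute at most $C\min(h^{2\tau},\eta\pi_l/h)$ at each scale $h\ge1/n$, and at most $Ch^{2\tau}$ at each finer scale. An exceptional point contributes at most $C\eta$ at each scale $h\ge1/n$, and at most $Ch$ at each finer scale.

Summing over the scales, we obtain for $U_l\subset[-n,n]$
$$\int_{U_l}(\check p-p)^2\le C\big\{\varepsilon_n^2\pi_l^{2/3}+n^{-2}+\chi_l\,\eta\ln n\big\}, \tag{6.2}$$
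where $\chi_l=1$ for finitely many $l$ and $\chi_l=0$ otherwise. Since $\sum(1+|l|)^\lambda\pi_l<\infty$, Hölder's inequality gives $\sum\pi_l^{2/3}<\infty$ and
$$\sum_{|l|\le N+1}\pi_l^{1/3}\le C\Big(\sum_{|l|\le N+1}(1+|l|)^{-\lambda/2}\Big)^{2/3}\le CN^{a-1}.$$
For the first claim, sum (6.2) and use $\int_{|y|>n}p^2\le C/n$. For the second, sum the square roots of (6.2) and use $N/n\le\varepsilon_n$. ∎

PROOF OF LEMMA 2. Summing two geometric series shows that, for $x,u>0$,
$$\sum_{h=2^{-j}}\min\{1/h,(xh)^{1/u}\}\le C_ux^{1/(u+1)}. \tag{6.3}$$
A bad interval of length $h$ has $\delta_I>1/(nh)$. By (3.1) and (6.3), $B_l\le Cn^{1/(s+1)}$. Lemma 5 with $N=\lceil n^{s/((s+1)(\lambda+1))}\rceil$ gives (3.3).

Now assume C4. Define the *level* of a dyadic interval $I=[x',x]\subset U_l$ as the number $\rho=2^m$, $m\in\mathbb Z$, for which
$$\rho/2<\sup_{[l,x]}p\le\rho .$$
If this supremum is zero, $I$ is not bad and can be ignored.

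Fix $\rho$ and $h$, and consider the intervals of this level and length in $U_l$. They satisfy $e(I)\le h\rho$, so none of them is bad unless $n\rho h>1$. Each of them except the leftmost is preceded in $U_l$ by a point where $p>\rho/2$. By (2.2), $p\ge\rho/(2A)$ on such an interval. If it is bad, then
$$\delta_I>\{\rho/(2Anh)\}^{1/2}.$$
By (3.1) and Lemma 6, the number of bad intervals of level $\rho$ and length $h$ is at most
$$2+C\min\big\{1/h,\ (nh/\rho)^{1/(2s)},\ (n\rho h)^{1/(2\alpha)}\big\}.$$
Sum over $1/(n\rho)<h\le1$ and use (6.3). The number of bad intervals of level $\rho$ is at most
$$C\ln(2n\rho)+C\min\big\{(n/\rho)^{1/(2s+1)},\ (n\rho)^{1/(2\alpha+1)}\big\}.$$

Put $\bar p_l=\sup_{U_l}p$. Only the levels $1/n<\rho<2\bar p_l$ contribute. The two terms in the minimum are geometric sequences in $m$, one decreasing and one increasing, and they cross at the value $n^{1/(s+\alpha+1)}$. Bounding the logarithm by a power, we get
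$$B_l\le C(n\bar p_l)^{1/(\lambda+2)}+C\min\big\{(n\bar p_l)^{1/(2\alpha+1)},\ n^{1/(s+\alpha+1)}\big\}. \tag{6.4}$$

By (2.2), $\bar p_l\le A^2\int_{U_{l+1}}p$, so $\sum(1+|l|)^\lambda\bar p_l\le C$. For $0<u\le1$, concavity gives
$$\sum_{2^j\le1+|l|<2^{j+1}}(n\bar p_l)^u\le C2^j\big(n2^{-j(\lambda+1)}\big)^u. \tag{6.5}$$
Take $N=\lceil n^{1/(\lambda+1)}\rceil$ and sum (6.5) over $2^j\le N+1$. The result is at most $CN$ if $u<1/(\lambda+1)$, and at most $CN\ln n$ if $u=1/(\lambda+1)$. This handles the first term of (6.4), and also the second when $\lambda\le2\alpha$.

When $\lambda>2\alpha$, the second term contributes at most
$$C\sum_j2^j\min\big\{(n2^{-j(\lambda+1)})^{1/(2\alpha+1)},\ n^{1/(s+\alpha+1)}\big\}.$$
These summands increase geometrically until $2^{j(\lambda+1)}=n^{(s-\alpha)/(s+\alpha+1)}$ and decrease geometrically afterwards. Their sum is at most
$$Cn^{\frac{s-\alpha+\lambda+1}{(\lambda+1)(s+\alpha+1)}}=Cn^{1-\gamma}.$$
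In every case $N+\sum_{-N\le l<N}B_l\le Cn^{1-\gamma}(\ln n)^\iota$, and Lemma 5 gives (3.4). ∎

PROOF OF LEMMA 3. Put $u=\sqrt f-\sqrt p$, $v=|\kappa|*u^2$ and $\Delta=|S_L(\kappa*f,f)-r|$. We have $|f-p|\le2|u|\sqrt p+u^2$. By the Cauchy–Schwarz inequality, where $p>0$,
$$|\kappa*(f-p)|\le2\sqrt{vwp}+v .$$
Note that $|r|\le w$. On $\{w\le L\}$ we therefore have $r=S_L(\Phi,p)$ and $\Delta\le2L$. Lemma 4 gives
$$\Delta p\le2\sqrt p\,(L|u|+\sqrt{Lv})+Lu^2+v .$$
Multiplying by $\Delta$, we get
$$\Delta^2p\le\tfrac12\Delta^2p+2(L|u|+\sqrt{Lv})^2+2L(Lu^2+v).$$
Hence $\Delta^2p\le12L(Lu^2+v)$ on this set. On $\{w>L\}$ we have $\Delta\le2w$. Integrate, and use $\int v=\|\kappa\|\int u^2$. ∎

PROOF OF THEOREM 1. We have $1\le L\le N\le\sqrt n$, and $E|\beta(X)|^{2K}\le E|\Theta|^{2K}$ by Jensen's inequality. The loss is always at most $2L^2+2E\Theta^2\le Cn$. So the exceptional event of Lemma 1 contributes $O(1/n)$ to the risk.

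On the complementary event, compare $\check\beta_n$ with $S_L(yp-Tp,p)$, which is $\beta$ truncated at $\pm L$. By Lemma 4,
$$\int(\check\beta_n-\beta)^2p\le4L\int_{-N}^N\big\{2N|\check p-p|+|T(\check p-p)|\big\}+2\int_{|\beta|>L}\beta^2p+\int_{|y|>N}\beta^2p .$$
By Lemma 1 and the boundedness of $T$ on $L^2$, the first term is at most $CL(N^a+N^{1/2})\varepsilon_n$. By the inequalities of Markov and Hölder, the other two are at most $CN^{-\lambda(K-1)/K}$. Our choice of $N$ gives $LN^a\varepsilon_n=N^{-\lambda(K-1)/K}$, which is the rate in (3.5). ∎

PROOF OF THEOREM 2. By (2.1), $w(X)\le E(V(Z)\mid X)$. Under C3, Jensen's inequality gives $Ee^{c_0w(X)}\le C$, uniformly in $G$. Hence
$$\int_{\{w>L\}}w^2p\le Ce^{-c_0L/2}=C/n,$$
and Lemma 3 yields
$$R_n(\hat\beta_n,G)\le C(\ln n)^2Ed_H^2(\hat p,p)+C/n. \tag{6.6}$$
Now apply (3.3). Under the polynomial moment condition, the same argument gives the bound $C(L^2d_n+L^{2-2K})$. ∎

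PROOF OF THEOREM 3. Inequality (3.6) follows from (6.6) and (3.4). We prove (3.7) in four steps.

*(i) The priors.* Let $\rho>0$ and $h=2^{-m}$ be small, with $\rho\le h^{s-\alpha}$, and put $N=\lceil\rho^{-1/(\lambda+1)}\rceil$. The constants below do not depend on $\rho$ or $h$, and $o(1)$ refers to $\max(\rho,h)\to0$.

Fix $\omega_0>0$ with $\tilde q'(\omega_0)\ne0$, and a smooth density $g_*$ supported in $[-1,0]$. Fix a smooth function $0\le\chi\le1$ that is supported in $[1,6]$ and equals one on $[2,5]$. Define
$$g_0(\theta)=(1-\pi_0)g_*(\theta)+\rho\,(3+\cos\omega_0\theta)\,\chi(\theta/N),$$
where $\pi_0=O(\rho N)=o(1)$ is chosen so that $g_0$ is a density.

Let $\psi=\phi^{(k)}$, where $\phi\ge0$ is smooth, nonzero and supported in $(0,1/10)$, and is scaled so that $|\psi|\le1$. For $\xi=(\xi_j)\in\{0,1\}^{N/h}$, put
$$\Delta_\xi(\theta)=\sum_{3N/h\le j<4N/h}\xi_j\psi(\theta/h-j),\qquad g_\xi=g_0+\rho\Delta_\xi .$$
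Each $g_\xi$ is a density, and $g_\xi\ge\rho$ on $[2N,5N]$. Also $E|X|^\lambda\le C(1+\rho N^{\lambda+1})\le C$ under $g_\xi$. Write $p_\xi$, $\Phi_\xi$ and $r_\xi$ for the corresponding functions.

*(ii) The size of the perturbations.* Let $I_j=[jh,(j+1)h]$. Apply (2.3) to each half of the interval $y-U_l$, with $x$ at distance $1/2$ to the right of that half. The relevant weights are at least $(2h)^{1-\alpha}$. Together with (2.2), this gives
$$\sum_{I_j\subset U_l}\delta_k(q,y-I_j)\le Ch^{\alpha-1}q(y-l+1)\le Ch^{\alpha-1}\int_{l-2}^{l-1}q(y-\theta)\,d\theta .$$
The function $\psi$ and its derivatives are orthogonal to polynomials of degree less than $k$. Therefore, for $0\le\nu\le k$,
$$|(q*\Delta_\xi)^{(\nu)}(y)|\le Ch^{\alpha-\nu}Q(y),\qquad Q(y)=\int_{3N-2}^{4N}q(y-\theta)\,d\theta\le1. \tag{6.7}$$

The derivatives of $p_0$ up to order $k$ are uniformly bounded, and $\rho h^\alpha\le h^s$. Hence, for $|I|\le1$,
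$$\delta_k(p_\xi,I)\le C|I|^k+C\min(h^s,h^{s-k}|I|^k)\le C|I|^s .$$
So all these priors belong to $\mathcal G(s,\lambda,M_0)$ for a suitable $M_0$.

Since $p_0\ge\rho Q$ and $\int Q=N+2$, inequality (6.7) also bounds the Kullback–Leibler divergence:
$$\mathrm{KL}(p_\xi,p_0)\le\int\frac{(p_\xi-p_0)^2}{p_0}\le C\rho h^{2\alpha}N. \tag{6.8}$$

*(iii) Separation of the Bayes rules.* Suppose that $\xi$ and $\xi'$ differ in at least $N/(8h)$ coordinates. Put $D=p_\xi-p_{\xi'}$ and $\Sigma=\rho^2h^{2\alpha}N$. By (6.7), $\|D\|_2^2\le C\Sigma$. Further,
$$\tilde D(\omega)=\rho h\,\tilde q(\omega)\,\tilde\psi(h\omega)\,\Xi(h\omega),\qquad\Xi(v)=\sum_j(\xi_j-\xi_j')e^{-ijv}.$$
The integral of $|\Xi|^2$ over any interval of length $2\pi$ is of exact order $N/h$. The small support of $\phi$ ensures that $|\tilde\psi|\ge c$ on $[\pi,3\pi]$. Integrating over $h\omega\in[\pi,3\pi]$ and using C5, we get
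$$\|D\|_2^2\ge c\Sigma. \tag{6.9}$$

Let $B=h^{-(k-\alpha)/(2k)}$, which tends to infinity as $h\to0$. Since $|\tilde\psi(v)|\le C|v|^k$,
$$\int_{|\omega|\le B}|\tilde D|^2\le C\rho^2(Bh)^{2k}N=Ch^{k-\alpha}\Sigma .$$
On $|\omega|>B$ we have $\tilde\kappa=o(1)$ by C5. Therefore
$$\|\kappa*D\|_2^2=o(\Sigma). \tag{6.10}$$

Put $W=[5N/2,9N/2]$. The error has an exponential moment and $\rho^{-1}\le N^{\lambda+1}$. So the effects of $g_*$ and of the cutoff $\chi$ on $p_\xi$ and $\Phi_\xi$ are $o(\rho)$ on $W$. Also, $|\Phi_\xi-\Phi_0|=|\kappa*(p_\xi-p_0)|\le C\rho h^\alpha$. Thus, uniformly in $\xi$ and $y\in W$,
$$\rho/2\le p_\xi(y)\le6\rho,\qquad\Phi_\xi(y)/\rho=F(y)+o(1), \tag{6.11}$$
where $F(y)=3EZ+\operatorname{Re}\{i\tilde q'(\omega_0)e^{i\omega_0y}\}$.

Let $\Omega=\{y\in W:|F(y)|\ge t_0\}$. By (6.7),
$$\int_{\mathbb R\setminus\Omega}D^2\le C\rho^2h^{2\alpha}\big\{|W\setminus\Omega|+(N+2)P(|Z|\ge N/2-2)\big\}.$$
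The function $F$ is a nonconstant sinusoid, so $|W\setminus\Omega|/N\to0$ as $t_0\to0$, uniformly in $N\ge1$. In view of (6.9), we can fix $t_0>0$ such that $\int_\Omega D^2\ge c\Sigma$ for all small $\rho$ and $h$.

By (6.11), $|r_{\xi'}|\ge t_0/12$ on $\Omega$ for small $\rho$ and $h$. Now use the identity
$$p_\xi(r_\xi-r_{\xi'})=\kappa*D-r_{\xi'}D .$$
The triangle inequality in $L^2(\Omega)$, with (6.10) and (6.11), gives
$$\int_W(r_\xi-r_{\xi'})^2\ge ch^{2\alpha}N, \tag{6.12}$$
provided that $\rho$ and $h$ are below a fixed positive constant.

*(iv) Conclusion.* By the Varshamov–Gilbert lemma, there are the zero vector and $J\ge2^{N/(8h)}$ further vectors $\xi$, any two of which differ in at least $N/(8h)$ coordinates. Suppose that $n\rho h^{2\alpha+1}\le c_1$, with $c_1$ small. By (6.8), the divergence of the law of the sample under each $g_\xi$ from its law under $g_0$ is then at most $(\ln J)/10$.

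By Theorem 2.5 of Tsybakov (2009), this implies the following. Any estimator of $r$ has, under one of these priors and with probability at least $c$, an $L^2(W)$ error of at least half the minimal separation. By (6.11) and (6.12), the minimax prior risk is at least
$$c\rho h^{2\alpha}N\ge c\rho^{\lambda/(\lambda+1)}h^{2\alpha}.$$

First take $h$ to be a small fixed number and $\rho=c_1/n$. This gives the bound $cn^{-\lambda/(\lambda+1)}$. Next take $h$ to be the largest power of two not exceeding $n^{-1/(s+\alpha+1)}$, and $\rho=c_1h^{s-\alpha}$. This gives the bound
$$cn^{-\frac{\lambda(s+\alpha)+2\alpha}{(\lambda+1)(s+\alpha+1)}}.$$
Both choices meet all the requirements when $c_1$ is small and $n$ is large. The larger of the two bounds is (3.7). ∎

PROOF OF COROLLARY 1. Apply Lemma 6 with $\rho=\|q\|_\infty$, and note that the count is zero when $t\ge\|q\|_\infty$. It follows that every prior satisfies (3.1) with $s=\alpha$ and a fixed constant. For large $M$, the moment class thus coincides with $\mathcal G(\alpha,\lambda,M)$. For $s=\alpha$, formula (3.2) gives $\gamma=\mu/(\mu+1)$. ∎
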